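# A short proof of the PAC-MDL bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the PAC-MDL bound of Blum and Langford, with the same threshold and the same confidence. The bound is stated in terms of drawing balls from a bucket, and we observe that the set of examples mislabeled by a message already is such a draw. The proof therefore needs no auxiliary random partition, no hypergeometric formula and no monotonicity lemma.

> *Simplify, simplify.*
> –H. D. Thoreau

## 1 Introduction

Occam's razor [4] says that a short hypothesis which fits the training data can be trusted on new data. Blum and Langford [3] showed that the short object need not be a hypothesis. In their game, Alice sends Bob a message from which he labels a training set and a test set together, without knowing which examples are which. Their PAC-MDL bound [3, Theorem 6] limits Bob's test errors in terms of his training errors and the prior weight of the message.

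How much argument does this take? The simplest earlier proof we know of is the original one, and recent work such as [13] still quotes the theorem from there. The closest arguments are these:

1. The proof of Blum and Langford [3], which fixes the pooled sample, splits it at random, bounds a hypergeometric tail for each message, and then integrates over the pooled sample.
2. Vapnik's transductive bound [12], given with a prior by Derbeko, El-Yaniv and Meir [7], which uses a different threshold. It is also proved for a fixed pool, and a separate theorem transfers it to independent examples.
3. The VC bound of Leboeuf, LeBlanc and Marchand [10], whose proof averages over partitions and carries out the tail inversion in detail, using two monotonicity lemmas.

### 1.1 Viewing the errors as a draw from the bucket

All three arguments hold the errors still and move the partition. We leave the partition where it is. Color the training indices red and the test indices blue, and look at the set of indices where Bob errs. Bob cannot see the indices, so all sets of the same size are equally likely. Given its size, his error set is thus a draw without replacement from a bucket of red and blue balls. This is the very experiment that defines the threshold in the theorem, so there is nothing to calculate.

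The ingredients are old. Conditioning on a total is the idea behind Fisher's exact test [9], and a finite exchangeable binary sequence is well known to be a mixture of urn draws (see Diaconis [8]). Exchangeability is used for transductive bounds by Catoni [5] and Bax [2], among others. From [3] we keep the weighted union bound and the device of looking at the smallest offending number of test errors. Our contribution is to apply the symmetry directly to the error set, which makes the other steps of [3] unnecessary. The whole proof is in Section 4.

## 2 The setup

Let $m,n\ge 1$, and draw examples $(x_1,y_1),\ldots,(x_{m+n},y_{m+n})$ independently from a distribution $D$ on $X\times Y$. The first $m$ form the training set $S$ and the last $n$ form the test set $S'$. Alice sees everything except the test labels, and sends Bob a binary string $\sigma$. Bob sees only $\sigma$ and the points $x_i$, sorted in a canonical order. A decoder fixed in advance, the *description language*, tells him how to label each entry of this sorted list. As usual, all events are assumed measurable.

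Repeated points are listed in random order. Formally, each example carries an independent uniform tag in $[0,1]$, used only to break ties. The tags have no effect when Bob gives equal labels to equal points, as the notation of [3] presumes. For other decoders some such convention is needed, since breaking ties by index could tell Bob which copies are training examples.

Think of the indices $1,\ldots,m$ as red balls and the indices $m+1,\ldots,m+n$ as blue balls, and let

$$E_\sigma=\{i:\ \text{on message }\sigma\text{, Bob gives example } i \text{ a label other than } y_i\}.$$

The training and test error rates of $\sigma$ are defined by

$$m\,\hat e(\sigma,S)=\#\{\text{red balls in }E_\sigma\},\qquad n\,\hat e(\sigma,S')=\#\{\text{blue balls in }E_\sigma\}.\tag{1}$$

The bounds below hold for all strings at once, so it does not matter how Alice chooses hers.

## 3 Realizable Case

We start with the most familiar form of the bound, which concerns messages that reproduce every training label.

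**Theorem 1** *(Realizable PAC-MDL bound [3, Theorem 1]) Let the messages form a prefix-free set and let $\delta\in(0,1]$. With probability greater than $1-\delta$, every message $\sigma$ with $\hat e(\sigma,S)=0$ satisfies*

$$\hat e(\sigma,S')\le\frac{|\sigma|\ln 2+\ln\frac1\delta}{n\ln\left(1+\frac mn\right)}.$$

For instance, when $m=n$, each extra bit in the message allows one extra test error.

*Proof.* We use Theorem 2 and its notation, both from the next section. Kraft's inequality [6] says that $\sum_\sigma 2^{-|\sigma|}\le1$ over a prefix-free set, so we may take $P(\sigma)=2^{-|\sigma|}$. Let $b=b_{\max}(n,0,2^{-|\sigma|}\delta)$. While only blue balls have been drawn, the next ball is blue with probability at most $n/(m+n)$. Hence

$$2^{-|\sigma|}\delta\ \le\ \mathrm{Bucket}(m,n,0,b)\ \le\ \left(\frac n{m+n}\right)^{b}.$$

Take logarithms, and use $n\hat e(\sigma,S')\le b$ from Theorem 2. □

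## 4 The Agnostic Case

We need the two definitions from [3]. For integers $0\le a\le m$ and $0\le b\le n$, let $\mathrm{Bucket}(m,n,a,b)$ be the probability that a uniformly random set of $a+b$ of our balls contains at least $b$ blue ones. For $\varepsilon\in[0,1]$, let

$$b_{\max}\left(n,\tfrac am,\varepsilon\right)=\max\{b\in\{0,\ldots,n\}:\ \mathrm{Bucket}(m,n,a,b)\ge\varepsilon\}.$$

The maximum exists because $b=0$ always qualifies. Here is the main theorem.

**Theorem 2** *(PAC-MDL bound [3, Theorem 6]) Fix a description language, weights $P(\sigma)\ge0$ with $\sum_\sigma P(\sigma)\le1$, and $\delta\in(0,1]$. With probability greater than $1-\delta$,*

$$\forall\sigma\qquad n\hat e(\sigma,S')\le b_{\max}\big(n,\hat e(\sigma,S),P(\sigma)\delta\big).$$

Informally, no message has an error set much bluer than a blind draw of the same size.

*Proof.* Fix $\sigma$, and write $E=E_\sigma$ and $\varepsilon=P(\sigma)\delta$. Call a set of $a$ red and $b$ blue balls *bad* if $b>b_{\max}(n,\frac am,\varepsilon)$. By (1), $\sigma$ violates the bound exactly when $E$ is bad. No set is bad if $\varepsilon=0$, so assume $\varepsilon>0$.

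Renumber the examples by any permutation $\pi$. Each example keeps its place in the sorted list, and hence the label Bob gives it, so $E$ becomes $\pi(E)$. Renumbering does not change the distribution of the sample, so sets of the same size are equally likely to be $E$.

Now take any $k$ with $\Pr(|E|=k)>0$. Among the bad sets of size $k$, if there are any, pick one with the fewest blue balls, say $a$ red and $b$ blue. Then

$$\Pr\big(E\text{ is bad}\ \big|\ |E|=k\big)\ \le\ \Pr\big(E\text{ has at least }b\text{ blue balls}\ \big|\ |E|=k\big)\ =\ \mathrm{Bucket}(m,n,a,b)\ <\ \varepsilon,$$

by the choice of $b$, the definition of Bucket, and the definition of $b_{\max}$, in that order. If there are none, the left side is $0$. Thus $\sigma$ violates the bound with probability less than $P(\sigma)\delta$. Summing over $\sigma$ gives a total failure probability less than $\delta$. □

## 5 Comparison to standard proofs

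### 5.1 The double sample argument

Three steps of the proof in [3] are no longer needed.

The first is the change of probability space. That proof fixes the labeled pool, introduces a uniform partition, proves the bound for that pool, integrates, and identifies the result with the original draw of $S$ and $S'$. We stay with the original draw and condition only on the integer $|E|$.

The second is the calculation. With $k$ errors held fixed, a random partition draws $n$ test examples from a population containing $k$ errors. Bucket describes a different experiment, which draws $k$ balls from a population containing $n$ blue ones. Passing between the two takes the symmetry of the hypergeometric distribution,

$$\frac{\binom kt\binom{m+n-k}{n-t}}{\binom{m+n}{n}}=\frac{\binom nt\binom m{k-t}}{\binom{m+n}{k}}.$$

In [3], the right side is stated without derivation as the chance of $t$ test errors. Our proof involves only the second experiment, and it never needs a formula for that one.

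The third is the closing inversion, in which an inequality for Bucket is turned into a bound on test errors. We work with the event in the theorem from the first line, and use only the fact that a number larger than a maximum lies outside the set being maximized over. In particular, we need no monotonicity of the tail or its inverse, of the kind proved in [10].

### 5.2 Other routes

Theorem 2 can also be deduced from the general validity theorem for permutation tests (see [1, Section 2.3]). A self-contained proof along those lines must establish that theorem and then identify the permutation $p$-value with Bucket. The information-theoretic treatment of label compression by Sefidgaran, Zaidi and Krasnowski [11] gives bounds in terms of relative entropy, rather than the exact threshold $b_{\max}$.

## 6 Discussion

The proof shows what each assumption is for.

1. **Symmetry.** The sampling model is used once, to say that renumbering preserves the distribution. The proof therefore applies unchanged to any exchangeable sample. A fixed pool numbered uniformly at random is one such sample, so the random split model of [7, 12] and the independent model are covered together.
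2. **Bob's ignorance.** This is also used once, to say that renumbering does not change the label any example receives. Nothing else about the decoder or the label set matters.
3. **The prior.** The condition on the weights enters only in the final sum. The weights may even depend on Bob's sorted list $L$, as in [7, 13]. Renumbering fixes $L$, so error sets of equal size remain equally likely given $L$, and the same proof applies conditionally on $L$.
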